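# An extension of the graph realization problem to ensembles of conformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a measurement graph $G=([n],E)$, the graph realization problem asks for $n$ points in $\mathbb R^d$ from their distances along the edges. We study a heterogeneous version with $k$ unknown conformations, in which each edge reveals only the average of the $\alpha$-th power of its length over the conformations. Let $d,k\ge2$. When $\alpha$ is not an even integer, we prove that generic data have finitely many solutions if and only if $G$ contains $k$ edge-disjoint rigid spanning subgraphs. For every irrational $\alpha$, and on each graph for all but finitely many $\alpha$, the solution is unique if and only if $G$ is globally rigid and such a packing survives the deletion of any edge. For a range of rational exponents, including the exponent $\alpha=-3$ used in NMR and Hi-C, the solution is unique once one of the $k$ subgraphs is globally rigid. As applications, we show that connectivity linear in $k$ suffices, and we find the sharp threshold for Erdős–Rényi measurement graphs.

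## 1 Introduction

Recovering a point cloud from some of its pairwise distances is known as *graph realization*. When all distances come from one cloud, rigidity theory describes the measurement graphs for which recovery is possible. A molecule, however, usually occupies several conformations.

With this motivation, Cucuringu and Tyagi [8] introduced $k$-synchronization and the multi-graph realization problem. There, the measurement graph has a hidden edge-disjoint decomposition $G=G_1\cup\dots\cup G_k$, and each edge of $G_l$ reports on the $l$-th signal. Recovery requires every $G_l$ to be sufficient for its own signal.

In a bulk experiment there is no such decomposition. All conformations contribute to every edge, and only an average is recorded. We ask which graphs still determine the individual conformations. The answer turns out to be governed by the *existence* of an edge-disjoint decomposition into rigid subgraphs, although none is used to generate the data.

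**Applications.** In NMR spectroscopy, nuclear Overhauser intensities are modelled through ensemble averages of $r^{-3}$ or $r^{-6}$, where $r$ is an interatomic distance and the exponent depends on the time scale of the motion [21]. Whether such data determine several conformers and their populations is an old practical question [3]. In Hi-C, contact counts are pooled over many cells and are commonly modelled by a power law, with $-3$ as a standard exponent [22].

**Notation.** Throughout, $G$ is a simple graph, $d\ge2$, $k\ge2$, $n\ge d+2$ and $\alpha\neq0$. We set
$$N=dn-\tbinom{d+1}{2},\qquad s=\alpha/2 .$$
For a configuration $x=(x_1,\dots,x_n)$ and an edge $e=\{i,j\}$ with $i<j$, let $\Delta_e(x)=x_i-x_j$ and $q_e(x)=\Delta_e(x)\cdot\Delta_e(x)$. The dot product and orthogonality are bilinear over $\mathbb C$. Products and powers of vectors in $\mathbb C^E$ are entrywise, and $\iota=\sqrt{-1}$. The abbreviation "a.e." refers to Lebesgue measure.

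**Paper outline.** Section 2 reviews the classical problem and related work. Section 3 defines the ensemble problem and summarizes the results. Section 4 treats recovery up to finitely many solutions, and Section 5 treats unique recovery. Section 6 applies the results to highly connected and random graphs, and Section 7 lists open problems. The lemmas are proved in the appendices.

## 2 Graph realization with one conformation

> *Graph realization in $\mathbb R^d$.*
> - **Input:** $q_e(x)$ for each $e\in E$.
> - **Goal:** Recover $x$ up to congruence.

**Rigidity.** The rigidity matrix $R(x)$ is the Jacobian of $q$, so that $(R(x)u)_e=2\Delta_e(x)\cdot\Delta_e(u)$. Its rank is at most $N$. A set of edges is *independent* if its rows are linearly independent at some $x$, and hence at a.e. $x$. The graph is *rigid* if it has an independent set of size $N$. This is the condition for generic local uniqueness [1].

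**Global rigidity.** The graph is *globally rigid* if $q(x)$ determines a.e. $x$ up to congruence. Such a graph is rigid and $(d+1)$-connected [14].

A *stress* of $x$ is a vector $\sigma$ with $R(x)^T\sigma=0$. Equivalently, the $d$ coordinate vectors of $x$ lie in the kernel of the Laplacian $\Omega_\sigma$ with edge weights $\sigma$. We use the following theorem of Connelly [6] and Gortler, Healy and Thurston [12]. The graph is globally rigid if and only if a generic $x$ has a stress with $\dim\ker\Omega_\sigma=d+1$. Otherwise, a.e. $x$ shares its edge lengths with a non-congruent configuration.

**Sums of measurements.** Sums of powers of *one-dimensional* distances arise in the rigidity theory of $\ell_p$ spaces. Kitson and Power [17] proved that rigidity in the $\ell_p$ plane, $p\ne2$, is equivalent to having two edge-disjoint spanning trees. Sugiyama and Tanigawa [20] study global rigidity for even $p$, using the connection with secant varieties developed in [7]. Their criterion in the plane is the closest precedent for Theorem 2 below. Dewar and Kitson [9] obtain decomposition theorems for cylindrical norms.

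For two superposed copies of a chromosome, a related model with cross terms is studied in [2] for $\alpha=2$ and in [5] for $\alpha=-2$. We know of no earlier criterion for averages over Euclidean conformations on a general graph.

## 3 $k$-realization: setup, motivation, & main results

Suppose that conformations $x^1,\dots,x^k$ have populations $p_1,\dots,p_k>0$ summing to one, and that we observe $\sum_l p_l\|x^l_i-x^l_j\|^\alpha$ on each edge. Replacing $x^l$ by $p_l^{1/\alpha}x^l$ absorbs the populations. We therefore call $\mathbf x=(x^1,\dots,x^k)$ an *ensemble* and define
$$z(x)=q(x)^s\in\mathbb R^E,\qquad m(\mathbf x)=z(x^1)+\dots+z(x^k).$$
For $\alpha<0$, adjacent points are required to be distinct. Two ensembles are *equivalent* if they differ by a permutation of the conformations and a separate congruence of each.

> *$k$-realization in $\mathbb R^d$.*
> - **Input:** $m_e(\mathbf x)$ for each $e\in E$.
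> - **Goal:** Recover $\mathbf x$ up to equivalence.

A *solution* is an equivalence class of ensembles $\mathbf x'$ with $m(\mathbf x')=m(\mathbf x)$. We call $\mathbf x$ *identifiable* if its own class is the only solution. We call $G$ *$k$-fold rigid* if it contains $k$ edge-disjoint rigid spanning subgraphs.

### 3.1 Applications

**Unknown populations.** A power law confounds the size of a conformation with its population. Suppose that two given points, such as the ends of a covalent bond, are at the same distance $\delta$ in every conformation. The rescaled distances $p_l^{1/\alpha}\delta$ then correspond diffeomorphically to $(p_1,\dots,p_k,\delta)$. In this case our results recover both the conformations and their populations.

**Normed spaces.** For $\alpha\ge1$, the number $m_e^{1/\alpha}$ is a distance in the $\ell_\alpha$-sum of $k$ Euclidean spaces. Our theorems thus also describe rigidity in these spaces, including complex $\ell_\alpha^k$ when $d=2$. The value $\alpha=2$ is a true exception, because rotations of $\mathbb R^{kd}$ mix the conformations.

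### 3.2 Summary of our main contributions

1. For $\alpha\notin2\mathbb Z$, generic data have finitely many solutions exactly when $G$ is $k$-fold rigid (Theorem 1).
2. We characterize the graphs on which a.e. ensemble is identifiable. On each graph the characterization holds outside a finite set of rational exponents (Theorem 2).
3. When neither $\alpha/2$ nor $2/\alpha$ is an integer, we determine to within one the number of conformations that any globally rigid graph can resolve (Theorem 3).
4. For these exponents we obtain a connectivity bound of optimal order in $k$, and a sharp threshold for random graphs (Corollary 1).

## 4 Recovery up to finitely many solutions

### 4.1 Main result

**Theorem 1.** *Let $\alpha\notin2\mathbb Z$. For a.e. ensemble, the rank of the Jacobian $Dm$ equals the largest size of a union of $k$ independent edge sets. If $G$ is $k$-fold rigid, a.e. ensemble has finitely many solutions. Otherwise, a.e. ensemble has a continuum of solutions.*

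For local recovery, averaged data are therefore as good as labelled data in which we choose the one conformation that each edge measures.

### 4.2 Proof of Theorem 1

We continue $m$ analytically. Let
$$U=\{x\in\mathbb C^{dn}:q_e(x)\ne0\text{ for all }e\in E\},\qquad 
\widetilde U=\{(x,L)\in U\times\mathbb C^E:\exp(L_e)=q_e(x)\}.$$
On the covering space $\widetilde U$, the function $q_e^s=\exp(sL_e)$ is holomorphic. A real ensemble with distinct points defines a point of $\widetilde U^k$ through the real logarithms. Adding $2\pi\iota$ to $L_e$ multiplies $q_e^s$ by $\xi=\exp(2\pi\iota s)$.

**Lemma 1.** *The manifold $\widetilde U$ is connected. A holomorphic function on $\widetilde U^k$ that is nonzero at one point is nonzero at a.e. real ensemble.*

For $y=(y^1,\dots,y^k)\in(\mathbb C^E)^k$, put
$$J(\mathbf x,y)=\big[\operatorname{diag}(y^1)R(x^1)\ \cdots\ \operatorname{diag}(y^k)R(x^k)\big].$$
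Then $Dm=sJ(\mathbf x,y)$ with $y^l=q(x^l)^{s-1}$. Laplace expansion of a nonzero minor along the $k$ column blocks shows that, for all $\mathbf x$ and $y$,
$$\text{a linearly independent set of rows of }J\text{ splits into }k\text{ independent edge sets.}\tag{4.1}$$

To attain this bound, we place all conformations at the same configuration, on different sheets of the cover. The sheets can encode any decomposition of $G$.

**Lemma 2.** *Let $s\notin\mathbb Z$, let $E=E_1\cup\dots\cup E_k$ be a partition, and let $x\in U$ be real. There is a point of $\widetilde U^k$ above $(x,\dots,x)$ at which all logarithms on $E_1$ are real and*
$$\operatorname{rank}Dm=\sum_{c=1}^k\operatorname{rank}R_{E_c}(x).$$

Here a subscript denotes restriction to a set of edges. Lemmas 1 and 2, together with (4.1), prove the rank formula.

Call a real ensemble *proper* if each conformation has distinct points that affinely span $\mathbb R^d$, and no two conformations are congruent. The group of equivalences acts freely and properly on proper ensembles. The quotient $\mathcal Q$ is an analytic manifold of dimension $kN$, on which $m$ is analytic.

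**Lemma 3.** *Let $\alpha\neq0$. Suppose that $H\subseteq E$ has $|H|\ge kN-1$ and that $Dm_H$ is surjective a.e. Then, for a.e. $\mathbf x$, every ensemble $\mathbf x'$ with $m_H(\mathbf x')=m_H(\mathbf x)$ is proper and is a regular point of $m_H$. The classes of these ensembles form a compact manifold of dimension $kN-|H|$.*

If $G$ is $k$-fold rigid, apply Lemma 3 to a set $H$ of $kN$ generically independent rows. A compact manifold of dimension zero is finite. Otherwise the generic rank is less than $\dim\mathcal Q$, and the constant rank theorem gives a continuum of solutions. ∎

## 5 Unique recovery

### 5.1 Main results

Consider the condition
$$G\text{ is globally rigid, and }G-e\text{ is }k\text{-fold rigid for every }e\in E.\tag{5.1}$$

**Theorem 2.**

1. *If (5.1) fails, then for every $\alpha\ne0$, a.e. ensemble is not identifiable.*
2. *If (5.1) holds, there is a finite set of rational numbers, depending on $G,d,k$, such that a.e. ensemble is identifiable for every $\alpha\neq0$ outside this set.*

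The next theorem applies to explicit rational exponents such as $-3$.

**Theorem 3.** *Suppose that neither $\alpha/2$ nor $2/\alpha$ is an integer. Then a.e. ensemble is identifiable under either of the following conditions.*

- **(A)** *$G$ contains $k$ edge-disjoint rigid spanning subgraphs, one of which is globally rigid.*
- **(B)** *$G$ is globally rigid and $(k+1)$-fold rigid.*

We make three remarks.

1. Let $G$ be globally rigid, and let $\rho$ be its largest number of edge-disjoint rigid spanning subgraphs. For $\alpha$ as in Theorem 3, generic data have one solution if $k<\rho$, finitely many if $k=\rho$, and a continuum if $k>\rho$.
2. In the plane, a graph is globally rigid exactly when it is 3-connected and remains rigid after deleting any edge [15]. The first clause of (5.1) can then be replaced by 3-connectivity.
3. In every dimension, (5.1) can be tested in randomized polynomial time, using matroid union and the stress criterion of Section 2.

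### 5.2 Proof of Theorem 2

**Necessity.** If $G$ is not globally rigid, replace $x^1$ by a non-congruent configuration with the same edge lengths. If the generic rank of $Dm$ is below $kN$, the constant rank theorem gives other solutions.

In the remaining case the generic rank is $kN$, and some $G-e$ is not $k$-fold rigid. We adapt Hendrickson's argument [14]. By (4.1), the rows other than $e$ have rank at most $kN-1$ everywhere. A generic row basis therefore has the form $H\cup\{e\}$ with $|H|=kN-1$.

By Lemma 3, the component of the fibre of $m_H$ through a.e. $\mathbf x$ is a circle in $\mathcal Q$, consisting of regular points of $m_H$. For $f\ne e$, the differential $dm_f$ lies in the span of $dm_H$ there, so $m_f$ is constant on the circle. The function $m_e$ has nonzero derivative along the circle at $\mathbf x$. It must therefore take the same value at another point, which is a second solution.

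**Sufficiency.** We use second-order information, following the stress method of [6] and the theory of weakly defective varieties [4]. For $\sigma\in\mathbb C^E$, define the quadratic form
$$B^s_{x,\sigma}(u)=\sum_{e\in E}\sigma_e\left(q_e(u)+2(s-1)\frac{(\Delta_e(x)\cdot\Delta_e(u))^2}{q_e(x)}\right).$$
If $\sigma=\omega\,q(x)^{s-1}$, the Hessian of the function $\omega\cdot z$ at $x$ is $2sB^s_{x,\sigma}$. The point $x$ is critical exactly when $\sigma$ is a stress. Congruences and dilations preserve critical points, so the Hessian at an affinely spanning critical point has rank at most $N-1$.

We say that a point of $\widetilde U^k$ has a *certificate* if $\operatorname{rank}Dm=kN$ there and some $\omega\perp\operatorname{im}Dm$ gives Hessians of rank at least $N-1$ at all $k$ conformations.

**Lemma 4.** *Let $\alpha\neq0$ and let $G$ be globally rigid. If one point of $\widetilde U^k$ has a certificate, then a.e. real ensemble is identifiable.*

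To find certificates we first study a single conformation. Let $M\subseteq\mathbb C^E$ be the Zariski closure of $q(\mathbb C^{dn})$.

**Lemma 5.** *If $G$ is globally rigid, every invertible diagonal matrix $D$ with $DM=M$ is scalar.*

**Lemma 6.** *Let $G$ be globally rigid and $1/s\notin\mathbb Z$. Every $x$ in a nonempty Zariski-open set has a stress $\sigma$ with $\operatorname{rank}B^s_{x,\sigma}=N-1$.*

The link between these lemmas is that degenerate Hessians force lines in the image of $z$. Continuing $q=z^{1/s}$ around a branch point on such a line produces a diagonal symmetry of $M$.

Now assume (5.1), and regard $y$ as a free variable. Let $\mathcal O$ be the set of $(\mathbf x,y,s)\in U^k\times(\mathbb C^E)^k\times\mathbb C$ for which $J(\mathbf x,y)$ has rank $kN$ and some $\omega\in\ker J^T$ satisfies
$$\operatorname{rank}B^s_{x^l,\,\omega y^l}\ge N-1\qquad(l=1,\dots,k).$$
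The spaces $\ker J^T$ form an algebraic vector bundle over the locus of rank $kN$. Its projection is open, so $\mathcal O$ is Zariski open.

Fix an irrational $s_0$ and a generic real $\mathbf x$. We claim that $(\mathbf x,y,s_0)\in\mathcal O$ for some $y$.

For each $e$, take the $y^l$ to be the indicators of $k$ edge-disjoint rigid spanning subgraphs of $G-e$. Then $J$ has rank $kN$ without row $e$. For general $y$ this holds for all $e$ at once, so some $\omega\in\ker J^T$ has no zero entry. Replacing each $y^l$ by $\omega y^l$ preserves the rank and makes $y^l$ a stress of $x^l$.

Thus, in the vector space of $k$-tuples of stresses, the condition $\operatorname{rank}J=kN$ defines a nonempty Zariski-open set. By Lemma 6, so does each condition $\operatorname{rank}B^{s_0}_{x^l,y^l}\ge N-1$. A tuple in their intersection proves the claim, with $\omega=(1,\dots,1)$.

Choose a polynomial $P(\mathbf x,y,s)$ that vanishes off $\mathcal O$ and is nonzero at this point. Since $s_0$ is irrational, $\xi$ has infinite order. On the sheets above $\mathbf x$, the numbers $q_e(x^l)^{s_0-1}$ therefore range over a product of infinite sets. A nonzero polynomial cannot vanish on such a product, so some sheet has a certificate. Lemma 4 settles every irrational exponent.

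Finally, keep one such $P$. Choose a real $\mathbf x$ for which $P(\mathbf x,\cdot,\cdot)\not\equiv0$ and the numbers $\log q_e(x^l)$ are linearly independent over $\mathbb Q$. By Lemma 1, a.e. $\mathbf x$ qualifies. Then
$$P\big(\mathbf x,(q(x^l)^{s-1})_l,s\big)=\sum_j c_j(s)\exp(\mu_js),$$
where the sum is finite, the $\mu_j$ are distinct reals, and the polynomials $c_j$ are not all zero. This function is analytic, and one term dominates at each end of the real line. It therefore has finitely many real zeros. Every other $s\neq0$ gives a certificate, and the exceptional exponents are rational by the preceding paragraph. ∎

### 5.3 Proof of Theorem 3

**Condition (A).** Adding edges preserves both kinds of rigidity. We may therefore assume that the subgraphs partition $E$, with $G_1=([n],E_1)$ globally rigid.

Take a generic real $x$ and the point supplied by Lemma 2, where $Dm$ has rank $kN$. Apply Lemma 6 to $G_1$, and extend the resulting stress $\sigma$ by zero. Set $\omega=\sigma q(x)^{1-s}$, using real powers. All $k$ branches are real on $E_1$. Hence $\omega\perp\operatorname{im}Dm$, and each of the $k$ Hessians equals $2sB^s_{x,\sigma}$. This is a certificate, and Lemma 4 applies.

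**Condition (B).** This condition implies (5.1), so by Theorem 2 we may assume that $s=a/b$ is rational. We use the following result, in the spirit of [7, 20].

**Theorem 4** (Massarenti and Mella [19]). *Let $X$ be an irreducible complex projective variety of dimension $r$, contained in no hyperplane. Suppose that its Gauss map is generically finite and that its $(k+1)$-th secant variety has dimension $(k+1)(r+1)-1$. Then a general point of its $k$-th secant variety lies in the span of exactly one set of $k$ points of $X$.*

Let $X$ be the projectivization of the Zariski closure of $z(\widetilde U)$. We check the hypotheses.

- It is irreducible by Lemma 1.
- It has dimension $N-1$, because $z_e^b=q_e^a$ and $G$ is rigid.
- No coordinate vanishes identically on $X$, and multiplying any one coordinate by $\xi\neq1$ preserves $X$. Hence it lies in no hyperplane.
- A direction along which the tangent space is stationary lies in the kernel of the Hessian for every stress. By Lemma 6 only the radial direction does so, and the Gauss map is generically finite.
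- Theorem 1 with $k+1$ conformations gives the required secant dimension.

By Lemma 1, $m(\mathbf x)$ is a general point of the $k$-th secant variety for a.e. real $\mathbf x$. Thus any solution has the same summands $z(x^l)$, up to order and scale. These summands are linearly independent, since $z(x^l)\in\operatorname{im}Dz(x^l)$ and $Dm$ has rank $kN$. The scales therefore agree, and global rigidity recovers each conformation. ∎

## 6 An application to highly connected and random graphs

**Corollary 1.** *Suppose that neither $\alpha/2$ nor $2/\alpha$ is an integer.*

1. *If $G$ is $10k(d+1)(d+2)$-connected, then a.e. ensemble is identifiable.*
2. *Fix $d$ and $k$, and let $G\sim G(n,\lambda)$ with*
$$\lambda=\frac{\log n+kd\log\log n+c_n}{n}.$$
*If $c_n\to\infty$, then with probability tending to one a.e. ensemble is identifiable. If $c_n\to-\infty$, then with probability tending to one a.e. ensemble is not identifiable.*

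*Proof.* Every $10t\,r(r+1)$-connected graph has $t$ edge-disjoint spanning subgraphs that are rigid in $\mathbb R^r$ [11]. Rigidity in $\mathbb R^{d+1}$ implies global rigidity in $\mathbb R^d$ [16]. Taking $t=k$ and $r=d+1$ gives (A), which proves part 1.

The displayed value of $\lambda$ is the threshold for minimum degree $kd+1$ [10]. A rigid spanning subgraph has minimum degree at least $d$, so (5.1) fails below this threshold.

Above the threshold we verify (A). By monotonicity we may assume $\lambda\le2\log n/n$. Put $K=10k(d+1)(d+2)$. The expected number of pairs of vertices of degree at most $K$ within distance two of each other is $O((\log n)^{2K+2}/n)$. With probability tending to one there is no such pair.

In that event, all vertices of degree greater than $K$ belong to the $K$-core, and every vertex outside the core has all its neighbours inside it. For fixed $K\ge3$, the $K$-core is empty or $K$-connected with probability tending to one [18]. Hence the core satisfies (A).

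For each remaining vertex, assign $d+1$ of its edges to the globally rigid subgraph and $d$ to each of the other $k-1$ subgraphs. Adding a vertex with $d$ edges preserves rigidity, and adding one with $d+1$ edges preserves global rigidity. Thus $G$ satisfies (A). ∎

The necessary degree bound $kd+1$ shows that the linear dependence on $k$ in part 1 is optimal.

## 7 Conclusion and future directions

We have shown that packings of rigid subgraphs govern the recovery of an ensemble from averaged distances. Several cases remain open.

**Even exponents.** We have not proved a combinatorial sufficient condition for $\alpha=-6$, where there is no branching to exploit. The necessity of (5.1) and Lemma 4 do hold for this exponent. A given graph can therefore be certified by exact linear algebra at one rational point.

**Rational exponents.** We do not know whether (5.1) suffices on every graph when $\alpha=-3$. Only the case $k=\rho$ is undecided. For $\alpha=\pm1$, Theorem 1 applies but our proof of Lemma 6 does not.

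**Algorithms and molecular constraints.** Our results concern exact data and generic ensembles. Efficient recovery under noise is a natural next step, as is the case of conformations that share many bond lengths.

## A Proofs from Section 4

### A.1 Proof of Lemma 1

The set $U$ is the complement of a complex hypersurface, so it is connected. For $e=\{i,j\}$, choose $x_j=x_i+(1,\iota,0,\dots,0)$ and take the other points generic. At this configuration $q_e=0$, $dq_e\ne0$, and $q_f\neq0$ for all $f\ne e$. A small loop around $\{q_e=0\}$ changes $L_e$ by $\pm2\pi\iota$ and fixes the other logarithms. These loops connect all sheets.

Real ensembles with distinct points are open pieces of $\mathbb R^{kdn}$ in the local coordinates of $\widetilde U^k$. A holomorphic function vanishing on a positive-measure subset of them vanishes on a complex open set. By connectedness it vanishes everywhere. ∎

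### A.2 Proof of Lemma 2

Start from the real logarithms. For each $l\ge2$, add $2\pi\iota$ to the logarithms of conformation $l$ on $E_l$. For $e\in E_c$,
$$\big(Dm(u^1,\dots,u^k)\big)_e=s\,q_e(x)^{s-1}R_e(x)\sum_{l=1}^kA_{cl}u^l,$$
where $A_{cl}=\xi$ if $c=l\ge2$ and $A_{cl}=1$ otherwise. Subtracting the first column from the others gives $\det A=(\xi-1)^{k-1}\neq0$. In the variables $v^c=\sum_lA_{cl}u^l$, the Jacobian is block diagonal. Its blocks are the matrices $R_{E_c}(x)$, with rows multiplied by nonzero numbers. ∎

### A.3 Proof of Lemma 3

Consider a sequence of ensembles with $m_H=\mu$. Pass to a subsequence along which every pairwise distance converges in $[0,\infty]$. In each conformation, group the points at finite limiting distance into clusters. Translate each cluster so that one of its points is at the origin, and pass to a further subsequence converging to a tuple $\bar{\mathbf x}$.

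If $\bar{\mathbf x}$ is proper, each conformation has only one cluster, and the original classes converge in $\mathcal Q$. Suppose instead that $\bar{\mathbf x}$ is improper.

The summands of $m_H$ are nonnegative, hence bounded. An edge of $H$ whose length tends to $0$ or $\infty$ therefore contributes zero in the limit. Thus
$$\mu_e=\sum_{l:\,e\in F_l}q_e(\bar x^l)^s\qquad(e\in H),\tag{A.1}$$
where $F_l\subseteq H$ consists of the edges with finite positive limiting length in conformation $l$.

The vectors of all squared distances of improper tuples form a semialgebraic set of dimension at most $kN-2$. Indeed, two coincident points remove $d$ parameters, a conformation in a hyperplane removes $n-d$, and two congruent conformations remove $N$. Each of these numbers is at least two.

There are finitely many choices of the sets $F_l$, and each map (A.1) is smooth on its domain. Since $|H|\ge kN-1$, the possible values $\mu$ form a null set in $\mathbb R^H$. Add to it the critical values of $m_H$ on $\mathcal Q$, which are null by Sard's theorem.

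For $\mu$ outside this set, the fibre contains only proper ensembles, as one sees from constant sequences. It is also regular and sequentially compact in $\mathcal Q$. Finally, $m_H$ is a submersion a.e., so the preimage of the excluded set is null. ∎

## B Proofs from Section 5

### B.1 Proof of Lemma 4

**Certificates exist a.e.** At the given point, choose a nonzero $kN\times kN$ minor of $Dm$, with row set $H$. Keep the entries of $\omega$ outside $H$ fixed, and solve for the others by Cramer's rule. Since $Dm$ never has rank above $kN$, this gives a vector orthogonal to $\operatorname{im}Dm$ wherever the minor is nonzero.

For each Hessian, choose a minor of order $N-1$ that is nonzero at the given point. Multiply all the chosen minors and clear denominators. By Lemma 1, there is an open set $\mathcal Q'\subseteq\mathcal Q$ of full measure on which certificates exist and $m_H$ is a local diffeomorphism.

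**Solutions vary analytically.** The set $m_H(\mathcal Q\setminus\mathcal Q')$ is null. Together with Lemma 3, this shows that for a.e. $\mathbf x$ every solution lies in $\mathcal Q'$.

The pairs in $\mathcal Q'\times\mathcal Q'$ with equal $m_H$ are covered by countably many graphs of analytic diffeomorphisms $\psi$ with connected domains. For each $\psi$, the function $m\circ\psi-m$ either vanishes identically or vanishes only on a null set. After discarding these null sets, every solution has the form $\mathbf x'=\psi(\mathbf x)$, with $m\circ\psi=m$ near $\mathbf x$.

Label the conformations locally, and write $z_l=z(x^l)$ and $z_j'=z(x'^j)$. These vectors range over $N$-dimensional manifolds with tangent spaces $T_l\ni z_l$ and $T_j'\ni z_j'$. Differentiating $\sum_lz_l=\sum_jz_j'$ gives
$$W:=T_1\oplus\dots\oplus T_k=T_1'\oplus\dots\oplus T_k'.$$

**The summands have the same span.** Rescale $z_l$ to $\theta_lz_l$, with each $\theta_l$ near one. This leaves every $T_l$, and hence $W$, unchanged. Let $\omega\perp W$ be a certificate for $\mathbf x'$. Each $z_j'(\theta)$ remains a critical point of $\omega\cdot z$ on its manifold. Its derivatives at $\theta=(1,\dots,1)$ therefore lie in the kernel of the Hessian, which is spanned by $z'_j$.

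Differentiating $\sum_l\theta_lz_l=\sum_jz_j'(\theta)$ shows that each $z_l$ lies in the span of the $z_j'$. Both families are linearly independent, so they have the same span $S$. This holds throughout a neighbourhood of $\mathbf x$. Hence
$$z_j'=\sum_la_{jl}z_l$$
with analytic coefficients.

**The summands agree.** We finish with the infinitesimal form of the classical trisecant argument. Varying $z_l$ alone in the last identity gives
$$a_{jl}T_l\subseteq T_j'+S.$$
The right-hand side has dimension $N+k-1$. If $a_{jl}$ and $a_{jl'}$ were nonzero for $l\neq l'$, it would contain $T_l+T_{l'}+S$, which has dimension $2N+k-2$. This is impossible because $N\ge2$.

Each $z_j'$ is therefore a multiple of one $z_l$. Independence and equality of the sums force $z_j'=z_{\pi(j)}$ for a permutation $\pi$. Thus $q(x'^j)=q(x^{\pi(j)})$, and global rigidity shows that the ensembles are equivalent. ∎

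### B.2 Proof of Lemma 5

We recover one-dimensional configurations from the conormal spaces of the variety of stresses. This idea comes from the work of Gortler, Theran and Thurston on unlabelled distances [13].

Let $\mathcal P$ be the set of complex pairs $(x,\sigma)$ such that $x$ affinely spans $\mathbb C^d$, $R(x)$ has rank $N$, and $\sigma$ is a stress of $x$. It is a vector bundle over a Zariski-open set of configurations. Hence it is irreducible of dimension $|E|+\binom{d+1}{2}$.

Let $M^*$ be the closure of its projection to $\sigma$. For generic $x$, the stresses are the vectors orthogonal to the tangent space of $M$ at $q(x)$. Thus $DM=M$ implies $D^{-1}M^*=M^*$.

By global rigidity, $K=\ker\Omega_\sigma$ has dimension $d+1$ for general $\sigma\in M^*$. Near such a $\sigma$, the set $\mathcal P$ is open in the vector bundle with fibre $K\otimes\mathbb C^d$. It follows that $M^*$ has codimension $\binom{d+1}{2}$.

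Let $\Lambda_\sigma=(T_\sigma M^*)^\perp$. For a symmetric $d\times d$ matrix $Q$, define
$$\ell_x(Q)=\big(\Delta_e(x)^TQ\,\Delta_e(x)\big)_{e\in E}=\tfrac12R(x)(Qx_i)_i.$$
Differentiating $\Omega_\sigma t=0$ along $M^*$ gives $t'^{\,T}\Omega_{\dot\sigma}t=0$ for all $t,t'\in K$. Hence $\ell_x(Q)\in\Lambda_\sigma$. The kernel of $R(x)$ consists of the motions $u_i=Ax_i+b$ with $A$ skew-symmetric, so $\ell_x$ is injective. By dimension, it is an isomorphism onto $\Lambda_\sigma$.

Consider the conormal bundle $\mathcal C=\{(\sigma,\ell):\ell\in\Lambda_\sigma\}$. Let $h(\sigma,\ell)$ be the rank at $(\sigma,\ell)$ of its projection to $\ell$. For general $\sigma$, the symmetry gives
$$h(D^{-1}\sigma,D\ell)=h(\sigma,\ell)\qquad(\ell\in\Lambda_\sigma).\tag{B.1}$$

We compute $h$. The map $(x,\sigma,Q)\mapsto(\sigma,\ell_x(Q))$ is a submersion onto $\mathcal C$, and $x$ can vary freely in $\mathcal P$. The image of the differential of the projection is therefore the image of the differential of $(x,Q)\mapsto\ell_x(Q)$. This image is
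$$\big\{R(x)\big(\tfrac12\dot Qx_i+Q\dot x_i\big)_i\big\}
=R(x)\big(K\otimes\mathbb C^d+\mathbb C^n\otimes\operatorname{im}Q\big).$$
The kernel of $R(x)$ lies in $K\otimes\mathbb C^d$, so
$$h(\sigma,\ell_x(Q))=\tbinom{d+1}{2}+(n-d-1)\operatorname{rank}Q.\tag{B.2}$$

Since $n\ge d+2$, equations (B.1) and (B.2) show that $D$ sends elements represented by rank-one matrices to elements of the same kind. Let $t$ be the first coordinate vector of a general $x$. We obtain $t'\in\mathbb C^n$ with
$$D_{ee}(t_i-t_j)^2=(t_i'-t_j')^2\qquad(e=\{i,j\}\in E).$$

Around any oriented cycle, it follows that $\sum_e\pm\sqrt{D_{ee}}\,(t_i-t_j)=0$ for some signs. There are finitely many choices of signs, so one of these identities holds for all $t$. The only linear relation among the differences around a cycle is that their sum is zero. Hence $D_{ee}$ is constant on the cycle. As $G$ is 2-connected, any two edges lie on a common cycle, and $D$ is scalar. ∎

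### B.3 Proof of Lemma 6

Let $N-\gamma$ be the generic rank of $B^s_{x,\sigma}$ on the irreducible variety $\mathcal P$ from Section B.2. We have $\gamma\ge1$, and the locus of this rank projects onto a Zariski-open set of configurations. Suppose that $\gamma\ge2$.

Take $(x,\sigma)$ in this locus and choose a branch of $z$ near $x$. Its local image is an $N$-dimensional complex manifold $Z$. The conormal bundle
$$\mathcal N=\{(z,\omega):z\in Z,\ \omega\perp T_zZ\}$$
has dimension $|E|$. The kernel of the differential of its projection to $\omega$ is the kernel of the Hessian of $\omega\cdot z$ on $Z$. Near our point, this projection therefore has constant rank $|E|-\gamma$. Its local image $\mathcal S$ has codimension $\gamma$, and its fibres have dimension $\gamma$.

We now use the classical biduality argument. Homogeneity gives $z\in T_zZ$, so $\omega\cdot z=0$ on $\mathcal N$. Since also $\omega\cdot dz=0$, we get $z\cdot d\omega=0$. The fibre over $\omega$ thus lies in the $\gamma$-dimensional vector space $(T_\omega\mathcal S)^\perp$, and is open in it.

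As $\gamma\ge2$, there is a vector $b$, not proportional to $z(x)$, such that $z(x)+\tau b\in Z$ for small $\tau$. Put $\beta_e=b_e/z_e(x)$. The numbers $\beta_e$ are not all equal, and
$$\big(q_e(x)(1+\tau\beta_e)^{1/s}\big)_{e\in E}\in M\tag{B.3}$$
for small $\tau$.

Choose a nonzero value $\beta$ among the $\beta_e$. The set $F=\{e:\beta_e=\beta\}$ is a nonempty proper subset of $E$. Continue (B.3) along a loop based at $0$ that winds once around $-1/\beta$ and around no other branch point. The polynomial equations of $M$ persist under continuation. Hence
$$D_Fq(x)\in M,$$
where $D_F$ multiplies the coordinates in $F$ by $\exp(2\pi\iota/s)\neq1$ and fixes the others.

Every $x$ in a nonempty Zariski-open set has such an $F$, and there are finitely many choices. One of the Zariski-closed sets $\{x:D_Fq(x)\in M\}$ must therefore be all of $\mathbb C^{dn}$. Then $D_FM\subseteq M$, and equality follows from irreducibility and dimension. Since $D_F$ is not scalar, this contradicts Lemma 5. Thus $\gamma=1$. ∎
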